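# Tail variation and the price of convexity in reference-ratio categorical regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-likelihood of a reference-ratio model is concave for few links. We determine what is lost when it is replaced by an arbitrary convex Fisher-consistent loss. Consider a fixed-reference model with $J\ge3$ categories whose link has a continuous positive density, and let $\Delta$ be the uniform distance from its odds transform to the nearest exponential function. Every convex Fisher-consistent loss has asymptotic efficiency at most $4/\{(J-2)\Delta\}$ in the worst case over designs and parameter values. This bound is zero for the probit, complementary log-log, Cauchit and Student $t$ links. Among links with log-concave densities, the best worst-case efficiency is one if $\Delta=0$, of exact order $1/J$ if $0<\Delta<\infty$, and zero otherwise. The log-log link attains the constant $4$ asymptotically. The tail also governs existence. For regularly varying odds, every convex Fisher-consistent loss is a sum of binary losses against the reference category, so convex estimation fails throughout the plateau regime and on some data with overlap. For smooth log-concave densities satisfying a tail condition, including probit and complementary log-log, we construct a strictly convex Fisher-consistent loss that has a minimizer exactly under overlap.

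## 1 Introduction

Reference-ratio models carry a binary link over to a nominal response by applying it to the odds of each category against a reference (Peyhardi et al., 2015). The logistic link gives the multinomial logit. Its maximum likelihood estimator solves a convex problem, is asymptotically efficient, and exists exactly when the data overlap (Albert and Anderson, 1984). The overlap criterion holds for many other categorical models (Sablica et al., 2026a), but that theory does not cover nonlogistic reference-ratio models.

Sablica et al. (2026b) showed that existence in these models depends on the tail of the odds transform. Heavy tails create a plateau regime, in which the likelihood has positive limits at infinity and separated data may still have a finite maximizer. They also showed that a concave likelihood forces asymptotically linear log odds, and interpreted this as a tradeoff between computational convenience and robustness to separation. Their results concern one criterion, the likelihood. A nonconcave likelihood can often be exchanged for a convex loss at little cost. In linear regression with Cauchy errors, the best convex loss retains more than 87% efficiency (Feng et al., 2024). This raises the question whether the tradeoff disappears with a better choice of loss.

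Fisher-consistent losses for categorical responses are proper scoring rules composed with a link (Savage, 1971). For binary responses the convex ones are characterized by Reid and Williamson (2010). Every link has one, the matching loss (Helmbold et al., 1999), which also underlies variational-inequality estimators (Juditsky and Nemirovski, 2019; Zhu et al., 2025). For several categories, Reid et al. (2012) and Williamson et al. (2016) give differential criteria for the convexity of a given composite loss. We know of no earlier bound on the efficiency of all convex losses for a prescribed multinomial link.

We show that no convex loss removes the tradeoff when there are at least three categories. For links with a continuous positive density, any positive guarantee of efficiency forces the odds to stay within a bounded distance of an exponential function. A guarantee that is uniform in the number of categories forces the logit. For log-concave densities we prove a converse of matching order (Theorem 1). In particular, probit and complementary log-log, whose binary likelihoods are concave (Pratt, 1981), admit no efficiency guarantee once a third category is added. Convexity also reverses the advantage of heavy tails under separation. With regularly varying odds, the only convex Fisher-consistent losses are sums of binary comparisons with the reference, as in Begg and Gray (1984), and these can fail even under overlap (Theorem 2). With the usual light-tailed links, a suitable convex loss restores the overlap criterion (Theorem 3).

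Throughout, $J\ge3$, $m=J-1$ and $[J]=\{1,\dots,J\}$. Let $F$ be a continuous, strictly increasing distribution function on $\mathbb R$, translated so that $F(0)=1/2$. Put $\tau=F/(1-F)$ and $\lambda=\log\tau$. A predictor $\gamma\in\mathbb R^m$ determines odds and probabilities
$$
x_k=\tau(\gamma_k)\quad(k\le m),\qquad x_J=1,\qquad D=\sum_{y=1}^Jx_y,\qquad h_y(\gamma)=x_y/D .
$$
We write $x=(x_1,\dots,x_m)$. Observation $i$ has response $y_i$ and predictor $Z_i\beta$, where $Z_i$ has rows $z_{i1}^{\mathsf T},\dots,z_{im}^{\mathsf T}$, and we set $z_{iJ}=0$. Parameters lie in the estimable span $\mathcal X$ of the vectors $z_{ik}$. The data *overlap* if every nonzero $v\in\mathcal X$ satisfies $z_{ik}^{\mathsf T}v>z_{i,y_i}^{\mathsf T}v$ for some $i$ and some $k\in[J]$. Otherwise they are *separated*.

The lemmas are proved in the Supplementary Material.

## 2 Convex losses

**Definition 1 (Convex proper loss).** A convex proper loss is a family $\varphi=(\varphi_1,\dots,\varphi_J)$ of convex functions $\mathbb R^m\to\mathbb R$ such that, for every $\gamma$, the function $\eta\mapsto\sum_yh_y(\gamma)\varphi_y(\eta)$ is minimized at $\eta=\gamma$. The associated *convex estimator* minimizes
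$$
\mathcal L_\varphi(\beta)=\sum_i\varphi_{y_i}(Z_i\beta)
$$
over $\mathcal X$. It *exists* if the set of minimizers is nonempty and bounded.

Properness is Fisher consistency. The definition assumes no smoothness, symmetry or lower bound. A family of differentiable convex functions is proper exactly when
$$
\sum_{y=1}^Jx_y\nabla\varphi_y(\gamma)=0\qquad(\gamma\in\mathbb R^m).\tag{1}
$$

Two solutions of (1), not always convex, will be used repeatedly. For a continuous weight $q\ge0$, the *split loss* is
$$
\sigma^q_k=\psi(\gamma_k),\qquad \sigma^q_J=\sum_{k\le m}\chi(\gamma_k),\qquad \psi'=-q,\quad\chi'=\tau q .
$$
The choice $q=1-F$ gives $\chi'=F$. This is the matching loss, and it is convex for every link. For $b\ge1$, the *reweighted likelihood loss* is
$$
\ell^b_k=\log\Big(b+\sum_{l\le m}x_l\Big)-\lambda(\gamma_k),\qquad \ell^b_J=b\log\Big(b+\sum_{l\le m}x_l\Big).
$$
It counts each reference observation $b$ times and corrects the model accordingly, as in choice-based sampling (Manski and McFadden, 1981). The negative log-likelihood is $\ell^1$.

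We write $\varphi_y[x]$ for a loss viewed as a function of the odds, and define
$$
H(x)=\varphi_J[x]+\sum_{k\le m}x_k\varphi_k[x].
$$

**Lemma 1 (Monotonicity).** *Every convex proper loss has the following properties.*

*(a) Each $\varphi_y$ is continuously differentiable, (1) holds, and $\partial H/\partial x_k=\varphi_k[x]$.*

*(b) The function $\varphi_y$ is nondecreasing in $\gamma_l$ whenever $l\ne y$.*

*(c) For $k\le m$, the function $t\mapsto\varphi_k[tx]$ is nonincreasing on $(0,\infty)$.*

We use standard facts about a finite convex function $g$ (Rockafellar, 1970, §§8, 27). Its recession function $g^\infty(a)=\lim_{t\to\infty}\{g(\gamma+ta)-g(\gamma)\}/t$ does not depend on $\gamma$. The directions with $g^\infty(a)\le0$ form a closed convex cone, and they are the directions in which $g$ is nonincreasing from every starting point. A direction $a$ belongs to this cone if $g(t_na)$ is bounded above for some $t_n\to\infty$. The set of minimizers is nonempty and bounded exactly when the cone is $\{0\}$.

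**Proposition 1 (Separation).** *Let $\varphi$ be a convex proper loss, let $a\in\mathbb R^m$ and put $a_J=0$. If $a_y=\max_{k\in[J]}a_k$, then $\varphi_y$ is nonincreasing in direction $a$. Hence no convex estimator exists on separated data, whatever the link.*

*Proof.* For $y=J$ this is Lemma 1(b). For $y\le m$ and $t\ge0$, parts (b) and (c) give $\varphi_y(ta)\le\varphi_y(ta_y\mathbf 1)\le\varphi_y(0)$. On separated data, $\mathcal L_\varphi$ is therefore nonincreasing in some nonzero direction of $\mathcal X$. ∎

## 3 Efficiency

In this section $F$ has a continuous positive density $f$. Lemma 1(a) then shows that $H$ is twice continuously differentiable.

### 3.1 Worst-case efficiency

Let $I(\gamma)$ be the Fisher information of one response and put $V(\gamma)=\sum_yh_y\nabla\varphi_y\nabla\varphi_y^{\mathsf T}$. By (1), the expected loss under $\gamma$ has gradient $\sum_y\{h_y(\gamma)-h_y(\eta)\}\nabla\varphi_y(\eta)$ at $\eta$. Its Hessian at $\eta=\gamma$ thus exists and equals
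$$
S(\gamma)=-\sum_y\nabla\varphi_y\nabla h_y^{\mathsf T}.
$$

A *design* is a finite set of matrices $Z_i$, sampled with positive probabilities $w_i$, such that $\sum_iZ_i^{\mathsf T}Z_i$ is nonsingular. Put $\bar S=\sum_iw_iZ_i^{\mathsf T}S(Z_i\beta)Z_i$, and define $\bar V$ and $\bar I$ in the same way. If the model holds and $\bar S$ is nonsingular, the convex estimator is asymptotically linear and normal, with covariance $\bar S^{-1}\bar V\bar S^{-1}$ (Niemiro, 1992). The information bound is $\bar I^{-1}$.

**Definition 2 (Worst-case efficiency).** For $1\le M\le\infty$, let $B_M=\{\gamma\in\mathbb R^m:\max_k|\gamma_k|\le M\}$ and
$$
\operatorname{eff}(\varphi,M)=\inf\frac{c^{\mathsf T}\bar I^{-1}c}{c^{\mathsf T}\bar S^{-1}\bar V\bar S^{-1}c}.
$$
The infimum is over all designs, all $c\ne0$ and all $\beta$ with every $Z_i\beta\in B_M$. The ratio is taken to be zero if $\bar S$ is singular. Let $\operatorname{eff}_J(M)$ be the supremum over convex proper losses, and let $\operatorname{eff}_J=\operatorname{eff}_J(\infty)$.

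For a change $u\in\mathbb R^m$ in the log odds, define
$$
Q_\varphi(u)=-\sum_{k,l\le m}x_kx_lu_ku_l\frac{\partial^2H}{\partial x_k\partial x_l},\qquad
Q_b(u)=\min_{t\in\mathbb R}\Big\{\sum_{k\le m}x_k(u_k-t)^2+bt^2\Big\}.
$$
If $z_k=u_k/\lambda'(\gamma_k)$, then $Q_\varphi(u)=Dz^{\mathsf T}Sz$ and $Q_1(u)=Dz^{\mathsf T}Iz$. For the two losses of Section 2, differentiation gives
$$
Q_{\ell^b}=Q_b,\qquad Q_1\le Q_b\le bQ_1,\qquad Q_{\sigma^q}(u)=\sum_{k\le m}\frac{\tau q}{\lambda'}(\gamma_k)\,u_k^2.\tag{2}
$$

Let $\mathcal E(C)=4C/(1+C)^2$ and $\mathcal E(\infty)=0$. On $[1,\infty)$ this function decreases and lies between $1/C$ and $4/C$. The next lemma adapts the Kantorovich bound for least squares (Watson, 1955; Marshall and Olkin, 1990).

**Lemma 2 (Efficiency as a condition number).** *Let $\kappa_-$ and $\kappa_+$ be the infimum and supremum of $Q_\varphi(u)/Q_1(u)$ over $u\neq0$ and $\gamma\in B_M$. Then $\operatorname{eff}(\varphi,M)=\mathcal E(\kappa_+/\kappa_-)$ if $\kappa_->0$, and $\operatorname{eff}(\varphi,M)=0$ otherwise.*

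The key step compares two ways of making the reference category rare. One multiplies all odds by a common factor, which changes an efficient loss very little. The other adds a constant to all predictors, which cannot increase the loss of a nonreference category by Proposition 1. For the logit the two operations coincide. The following inequality limits how far they can differ.

**Proposition 2 (Four-point inequality).** *Let $\varphi$ be a convex proper loss with $Q_1\le Q_\varphi\le CQ_1$ on $B_M$. Write $m=m_1+m_2$ with positive integers $m_1,m_2$. Let $\delta\ge0$ and let $s,t,s+\delta,t+\delta$ have modulus at most $M$. Put*
$$
X_0=m_1\tau(s),\quad X_1=m_1\tau(s+\delta),\quad \omega_0=\log\frac{m_2\tau(t)}{X_0},\quad\omega_1=\log\frac{m_2\tau(t+\delta)}{X_1}.
$$
*If $\omega_1\ge\omega_0$, then*
$$
\log\frac{1+e^{\omega_1}}{1+e^{\omega_0}}\le\frac C{X_0}+\frac{C(\omega_1-\omega_0)}{X_1}.\tag{3}
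$$

*Proof.* Let $\mathcal H(X,Y)$ be the value of $H$ when the first $m_1$ odds equal $X/m_1$ and the other $m_2$ equal $Y/m_2$. Subscripts on $\mathcal H$ denote derivatives. The function $g=\mathcal H_X$ is the average of $\varphi_1,\dots,\varphi_{m_1}$, and $\varphi_J=\mathcal H-X\mathcal H_X-Y\mathcal H_Y$. By Lemma 1(b), the derivatives
$$
E_1=-X\mathcal H_{XX}-Y\mathcal H_{XY},\qquad E_2=-X\mathcal H_{XY}-Y\mathcal H_{YY}
$$
of $\varphi_J$ are nonnegative. On $B_M$ we have $XE_1+YE_2=Q_\varphi(\mathbf 1)\le CQ_1(\mathbf 1)\le C$. Hence
$$
X\,\partial_Xg+Y\,\partial_Yg=-E_1\ge-C/X.\tag{4}
$$
Taking $u$ to be the indicator of the second group gives
$$
-Y^2\mathcal H_{YY}=Q_\varphi(u)\ge Q_1(u)=\frac{Y(1+X)}{1+X+Y}\ge\frac{XY}{X+Y}.
$$
Therefore
$$
Y\,\partial_Yg=\frac{-Y^2\mathcal H_{YY}-YE_2}{X}\ge\frac Y{X+Y}-\frac CX.\tag{5}
$$

Move along the ray from $(X_0,e^{\omega_0}X_0)$ to $(X_1,e^{\omega_0}X_1)$, and then increase $Y$ to $e^{\omega_1}X_1$. Both coordinates are nondecreasing, so the predictors stay in $B_M$. By (4), $g$ falls by at most $\int_{X_0}^\infty CX^{-2}\,dX=C/X_0$ on the first leg. By (5), its increment on the second leg is at least
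$$
\log\frac{1+e^{\omega_1}}{1+e^{\omega_0}}-\frac{C(\omega_1-\omega_0)}{X_1}.
$$
The final and initial predictors differ by $\delta\mathbf 1$, so the total increment is nonpositive by Proposition 1. This gives (3). ∎

### 3.2 The price of convexity

Define
$$
\Delta=\inf_{G,a>0}\ \sup_{s\in\mathbb R}|\tau(s)-Ge^{as}|\in[0,\infty].
$$
At most one pair $(G,a)$ gives a finite supremum, so $\Delta=0$ exactly when $F$ is logistic. Translating $F$ does not change $\Delta$.

**Theorem 1 (Price of convexity).** *Let $J\ge3$ and let $F$ have a continuous positive density $f$.*

*(a) The best worst-case efficiency satisfies*
$$
\operatorname{eff}_J\le\mathcal E\big(\max\{1,(J-2)\Delta\}\big)\le\frac4{(J-2)\Delta}.
$$

*(b) If $f$ is log-concave and $\Delta<\infty$, then $\operatorname{eff}_J\ge c_F/J$ for a constant $c_F>0$ that does not depend on $J$.*

*(c) For the log-log link, $\Delta=1/2$ and $\operatorname{eff}_J\ge\mathcal E\{(J-1)/2\}$. Hence $\operatorname{eff}_J\sim8/J$, and the constant $4$ in (a) cannot be improved.*

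*Proof.* (a) Let $\operatorname{eff}(\varphi,\infty)>0$. By Lemma 2 we can rescale $\varphi$ so that $Q_1\le Q_\varphi\le CQ_1$ everywhere and $\operatorname{eff}(\varphi,\infty)=\mathcal E(C)$. We must show that $(J-2)\Delta\le C$.

We first show that the increments of $\lambda$ converge. Fix $d\ge0$ and put $\omega(s)=\log(m_2/m_1)+\lambda(s+d)-\lambda(s)$. On the range of $\omega$, the function $\log(1+e^\omega)$ has slope at least $m_2/m$. Applying (3) with $t=s+d$ and letting $\delta\to\infty$ gives
$$
\limsup_{s'\to\infty}\omega(s')\le\omega(s)+\frac{Cm}{m_1m_2\tau(s)}\qquad(s\in\mathbb R).
$$
The upper limit is thus finite, and letting $s\to\infty$ shows that it equals the lower limit. The limit of $\lambda(s+d)-\lambda(s)$ is additive and nondecreasing in $d$. It therefore equals $ad$ for some $a\in[0,\infty)$, and this extends to negative $d$.

Letting $\delta\to\infty$ in (3) now gives, for all $s,t\in\mathbb R$,
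$$
\log\frac{m_1\tau(s)+m_2\tau(s)e^{a(t-s)}}{m_1\tau(s)+m_2\tau(t)}\le\frac C{m_1\tau(s)}.\tag{6}
$$
Indeed, if the left side is positive then $\omega_1>\omega_0$ for large $\delta$, and otherwise there is nothing to prove. If $a=0$, letting $t\to-\infty$ and then $s\to\infty$ gives $\log(1+m_2/m_1)\le0$. Hence $a>0$.

Put $G(s)=\tau(s)e^{-as}$ and $G=\liminf_{t\to\infty}G(t)$. Letting $t\to\infty$ in (6) along a sequence that attains this lower limit gives
$$
G(s)\le G\exp[C/\{m_1\tau(s)\}].\tag{7}
$$
Thus $G>0$, and $G(s)\to G$ as $s\to\infty$. Next, rewrite (6) as
$$
m_2\{G(s)e^{at}-\tau(t)\}\le\{m_1\tau(s)+m_2\tau(t)\}\big(\exp[C/\{m_1\tau(s)\}]-1\big).
$$
The right side tends to $C$ as $s\to\infty$. Hence $G<\infty$ and $Ge^{at}-\tau(t)\le C/m_2$ for every $t$. From (7) and $e^{-v}\ge1-v$ we also obtain $\tau(s)-Ge^{as}\le C/m_1$ for every $s$. The constants $G$ and $a$ depend only on $\tau$. We may therefore take $m_2=m-1$ in the first bound and $m_1=m-1$ in the second. This proves $\Delta\le C/(J-2)$.

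(b) Log-concavity of $f$ passes to $F$ and $1-F$ (Bagnoli and Bergstrom, 2005). The hazard $\mu=f/(1-F)$ is thus nondecreasing and $f/F$ is nonincreasing. Consequently
$$
\lambda'=f/F+\mu\ge2f(0).\tag{8}
$$
The hazard is locally Lipschitz, and $\mu'=\mu\{(\log f)'+\mu\}$ almost everywhere.

We claim that $\mu'\le Kf$ almost everywhere on $[0,\infty)$, for some constant $K$. Observe that a concave function $g$ with $g(s)=O(e^{-as})$ as $s\to\infty$ satisfies
$$
0\le g'(s)\le g(s)-g(s-1)=O(e^{-as}).
$$
Since $1/(1-F)=Ge^{as}+O(1)$, this applies to $g=\log(1-F)+as+\log G$ and gives $0\le a-\mu=O(e^{-as})$. As $f=\mu(1-F)$, it then applies to $g=\log f+as+\log(G/a)$ and gives $(\log f)'+a=O(e^{-as})$. Thus $\mu'=O(e^{-as})=O(f)$, which proves the claim.

On $(-\infty,0)$, the inequality $(\log f)'\le f/F$ gives $\tau\mu'\le\mu\tau'\le4\mu(0)f$. Increase $K$ so that $K\ge4\mu(0)$, and put
$$
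q=K(1-F)+\{\mu(0)-\mu\}_+,\qquad\varphi=\ell^m+\sigma^q .
$$
The function $\log(m+\sum_lx_l)=\log\sum_l\{1+\tau(\gamma_l)\}$ is convex, because $1+\tau$ is log-convex. Moreover,
$$
(\psi-\lambda)'=-f/F-K(1-F)-\max\{\mu,\mu(0)\},\qquad\chi'=KF+\tau\{\mu(0)-\mu\}_+ ,
$$
and both are nondecreasing by the two bounds on $\mu'$. Hence $\varphi$ is convex. It satisfies (1), so it is proper.

We have $q\le\{K+2\mu(0)\}(1-F)$. By (8), $\tau q/\lambda'\le K'F$ for a constant $K'$ that depends only on $F$. Also,
$$
\sum_kF(\gamma_k)u_k^2=\sum_k\min_t\{x_k(u_k-t)^2+t^2\}\le Q_m(u).
$$
By (2), $Q_1\le Q_\varphi\le(1+K')mQ_1$. Lemma 2 gives $\operatorname{eff}_J\ge1/\{(1+K')m\}$.

(c) Up to translation, $F(s)=\exp(-v)$ and $\tau(s)=1/(e^v-1)$ with $v=e^{-s}$. The difference $e^s-\tau(s)=1/v-1/(e^v-1)$ has range $(0,1/2)$, so $\Delta=1/2$. Furthermore,
$$
\lambda'(s)=\frac v{1-e^{-v}},\qquad\frac d{ds}\log\{\tau(s)+1/2\}=\frac v{\sinh v}.
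$$
The first expression decreases in $s$ and the second increases. Thus $\lambda$ is concave and $\tau+1/2$ is log-convex, so $\ell^{m/2}$ is convex. By (2) and Lemma 2 its efficiency is at least $\mathcal E(m/2)\sim8/J$. Part (a) gives the matching upper bound. ∎

For probit and complementary log-log, $\lambda(s)/s\to\infty$. For Cauchit and Student $t$, $\lambda(s)/s\to0$. In all four cases $\Delta=\infty$, so $\operatorname{eff}_J=0$ for every $J\ge3$.

A concave likelihood has efficiency one. For this special case, Sablica et al. (2026b, §4.2) deduced that $\lambda(s)=as+o(s)$, and that only the logit is concave for every $J$. Theorem 1 gives the stronger conclusion $\tau(s)=Ge^{as}+O(1)$ from any convex proper loss with any positive worst-case efficiency. It also shows that $\inf_J\operatorname{eff}_J>0$ only for the logit.

Efficiency also deteriorates quickly on bounded ranges, even when the loss is chosen for the range.

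**Corollary 1 (Bounded predictors).** *Fix $J\ge3$ and let $M\to\infty$. Then $\operatorname{eff}_J(M)$ is $O(Me^{-M^2/2})$ for probit, $O\{e^M/\tau(M)\}$ for complementary log-log, and $O(M^{-\nu})$ for Student $t_\nu$.*

*Proof.* By Lemma 2 it suffices to bound $C$ from below in (3). For the first two links take $\delta=1/\lambda'(M)$, $s=M-2\delta$ and $t=M-\delta$. Then $\omega_0$ is bounded, $X_0$ and $X_1$ are of order $\tau(M)$, and $\omega_1-\omega_0\sim\lambda''(M)/\lambda'(M)^2$. This ratio is of order $M^{-2}$ for probit and $e^{-M}$ for complementary log-log. For Student $t_\nu$ take $s=\delta=M/2$ and $t=M/4$. Again $\omega_0$ is bounded and $X_0,X_1$ are of order $\tau(M)$, while $\omega_1-\omega_0\to\nu\log(3/2)$. In each case $C$ is at least a constant multiple of $(\omega_1-\omega_0)\tau(M)$. Finally, $\tau(M)$ is of order $Me^{M^2/2}$ for probit and $M^\nu$ for Student $t_\nu$. ∎

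## 4 Regular variation

For heavy tails, all convex proper losses can be described. No density is needed, and the only assumption is
$$
\liminf_{s\to\infty}\frac{\tau(Ks)}{\tau(s)}<\infty\qquad\text{for every }K>1.\tag{9}
$$
This holds whenever the right tail of $\tau$ is regularly varying, since the ratio then tends to $K^\rho$ for some finite $\rho$.

**Theorem 2 (Splitting).** *Let $J\ge3$ and assume (9). Every convex proper loss has the form*
$$
\varphi_k(\gamma)=\psi_k(\gamma_k)\quad(k\le m),\qquad\varphi_J(\gamma)=\sum_{k\le m}\chi_k(\gamma_k),
$$
*where $\psi_k$ is nonincreasing and $\chi_k'=-\tau\psi_k'$.*

*Proof.* Fix distinct $k,l\le m$ and $K>1$, and let $e_k,e_l$ be coordinate vectors. By (9), there are $c\ge1$ and positive $s_n\to\infty$ with $\tau(Ks_n)\le c\tau(s_n)$. Let $x^\circ$ have entry $1$ in position $k$ and $c$ elsewhere. At the predictor $s_n(e_k+Ke_l)$, the $k$th odds equal $\tau(s_n)$ and all others are at most $c\tau(s_n)$. Lemma 1(b) and (c) give
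$$
\varphi_k\{s_n(e_k+Ke_l)\}\le\varphi_k[\tau(s_n)x^\circ]\le\varphi_k[x^\circ].
$$
Hence $\varphi_k$ is nonincreasing in direction $e_l+e_k/K$. The cone of such directions is closed, so letting $K\to\infty$ shows that $\varphi_k$ is nonincreasing in $\gamma_l$. It is also nondecreasing in $\gamma_l$, by Lemma 1(b). Thus $\varphi_k=\psi_k(\gamma_k)$, and $\psi_k$ is nonincreasing by Lemma 1(c). Equation (1) now gives $\partial\varphi_J/\partial\gamma_k=-\tau(\gamma_k)\psi_k'(\gamma_k)$. ∎

A convex estimator for a heavy-tailed link therefore never compares two nonreference categories. When each category has its own coefficients, those of category $k$ are computed only from the observations in categories $k$ and $J$.

**Definition 3 (Reference separation).** The data are reference-separated if some nonzero $v\in\mathcal X$ satisfies $z_{i,y_i}^{\mathsf T}v\ge0$ whenever $y_i\ne J$, and $z_{ik}^{\mathsf T}v\le0$ for all $k$ whenever $y_i=J$.

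With a fixed reference, the *escape condition* of Sablica et al. (2026b) asks for a nonzero $v\in\mathcal X$ such that each observation has $z_{i,y_i}^{\mathsf T}v>0$ or $z_{i,y_i}^{\mathsf T}v=0=\max_kz_{ik}^{\mathsf T}v$. It holds throughout their plateau regime, and it implies reference separation.

**Corollary 2 (Existence).** *Assume (9). Some convex estimator exists on given data if and only if they are not reference-separated. In particular, none exists in the plateau regime.*

*Proof.* By Theorem 2, every $\mathcal L_\varphi$ is nonincreasing along a direction as in Definition 3. Conversely, the matching loss has $\psi^\infty(a)=(-a)_+$ and $\chi^\infty(a)=a_+$. If no such direction exists, its criterion has a positive recession function on $\mathcal X\setminus\{0\}$. ∎

Splitting makes convex estimators inefficient in an ordinary fixed design, even if the loss is chosen with knowledge of the true parameter.

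**Proposition 3 (A fixed design).** *Let $J=3$, and let $F$ have a continuous positive density with $s\lambda'(s)\to\rho\in(0,\infty)$ as $s\to\infty$, as holds for Student $t$. Take $n$ observations at each covariate value $\xi\in\{1,2,3\}$, with model $\gamma_k=\alpha_k+\theta_k\xi$ and true predictors $(t,t\xi)$. Let $\Sigma(t)$ be the asymptotic variance, as $n\to\infty$, of $n^{1/2}$ times the fitted $\log(h_1/h_2)$, summed over the three values of $\xi$.*

*For the raw relative frequencies, $\Sigma(t)$ is bounded as $t\to\infty$. For convex proper losses with nonsingular $\bar S$,*
$$
\Sigma(t)\ge\{2/13-o(1)\}\tau(t),
$$
*uniformly in the loss.*

*Proof.* The assumption gives $\tau(Ks)/\tau(s)\to K^\rho$, so Theorem 2 applies. For the relative frequencies $\hat p_{\xi y}$,
$$
\Sigma(t)=\sum_\xi(1/h_{\xi1}+1/h_{\xi2})\to\sum_\xi(2+\xi^\rho+\xi^{-\rho}).
$$

Put $\varepsilon_{\xi y}=n^{1/2}(\hat p_{\xi y}/h_{\xi y}-1)$ and collect these into vectors $\varepsilon_y\in\mathbb R^3$. For fixed $\xi$ the covariance matrix is $\operatorname{diag}(1/h_{\xi y})-\mathbf 1\mathbf 1^{\mathsf T}$. Only differences between categories occur below, so the entries can be treated as uncorrelated with variances $1/h_{\xi y}$.

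The estimating equation for category $k$ is
$$
\sum_\xi(1,\xi)^{\mathsf T}\psi_k'(\hat\gamma_{\xi k})\{\hat p_{\xi k}-\tau(\hat\gamma_{\xi k})\hat p_{\xi3}\}=0.
$$
Let $u_{\xi k}=n^{1/2}\{\lambda(\hat\gamma_{\xi k})-\lambda(\gamma_{\xi k})\}$. To first order, the last factor in the equation is $n^{-1/2}h_{\xi k}(\varepsilon_{\xi k}-\varepsilon_{\xi3}-u_{\xi k})$, and $u_k$ lies in the plane
$$
\mathcal V_k=\big\{\big(\lambda'(\gamma_{\xi k})(\alpha+\theta\xi)\big)_{\xi}:\alpha,\theta\in\mathbb R\big\}.
$$
Hence $u_k=\Pi_k(\varepsilon_k-\varepsilon_3)+o_P(1)$, where $\Pi_k$ is a projection onto $\mathcal V_k$, in general oblique. The error $u_1-u_2$ contains the term $(\Pi_2-\Pi_1)\varepsilon_3$, and $1/h_{\xi3}\ge2\tau(t)$. In the operator norm,
$$
\Sigma(t)\ge2\tau(t)\|\Pi_1-\Pi_2\|^2 .
$$
The vector $w=(-1,0,1)$ lies in $\mathcal V_1$, so $\|(\Pi_1-\Pi_2)w\|\ge\operatorname{dist}(w,\mathcal V_2)$. The plane $\mathcal V_2$ does not depend on the loss. It converges to the span of $(1,1,1)$ and $(1,1/2,1/3)$, which has normal $(1,-4,3)$. Thus $\operatorname{dist}(w,\mathcal V_2)^2/\|w\|^2\to1/13$. ∎

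## 5 Rapid variation

By Proposition 1, the most that a convex estimator can achieve is existence under overlap. We now show that this is attained for the usual light-tailed links. Put $r=1/\lambda'=F(1-F)/f$, and assume that
$$
f\text{ is positive, log-concave and }C^2,\qquad\lim_{s\to\infty}r''(s)=0,\qquad\int_0^\infty|r''|<\infty.\tag{10}
$$
By (8), such links are rapidly varying.

For logit, $r=1$. For probit, $r(s)=\Phi(s)\int_0^\infty e^{-sv-v^2/2}\,dv$, so $r''(s)=O(s^{-3})$. Up to translation, $r(s)=e^{-s}\{1-\exp(-e^s)\}$ for complementary log-log and $r(s)=e^s\{1-\exp(-e^{-s})\}$ for log-log, and both have $r''(s)=O(e^{-s})$. All four links satisfy (10).

The construction uses a loss for two categories and the reference.

**Lemma 3 (Pair loss).** *Assume (10). For every integer $N\ge0$ there are continuously differentiable convex functions $A_N,B_N$ on $\mathbb R^2$ with the following properties.*

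*(a) The triple $\{A_N(s,t),A_N(t,s),B_N(s,t)\}$ is a proper loss for $J=3$ and $\gamma=(s,t)$.*

*(b) The recession functions $A_N^\infty$ and $B_N^\infty$ are nonnegative, and $A_N^\infty(a,b)>0$ if $b>a\ge0$.*

*(c) For every $s$, the function $A_N(s,\cdot)$ is strictly convex on $(-\infty,N]$.*

**Theorem 3 (Overlap criterion).** *Assume (10). For every $J\ge3$ there is a proper loss with every $\varphi_y$ strictly convex such that, for all data, $\mathcal L_\varphi$ has a minimizer on $\mathcal X$ if and only if the data overlap. The minimizer is then unique.*

*Proof.* Define
$$
\varphi_k^N=\sum_{l\le m,\ l\ne k}A_N(\gamma_k,\gamma_l),\qquad\varphi_J^N=\sum_{k<l\le m}B_N(\gamma_k,\gamma_l).
$$
Each pair of categories contributes zero to (1), so $\varphi^N$ is a convex proper loss. Choose $c_N>0$ so small that
$$
\varphi=\sigma^{1-F}+\sum_{N\ge0}c_N\varphi^N
$$
converges absolutely and uniformly on compact sets. Then $\varphi$ is convex and proper.

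The matching loss makes $\varphi_J$ strictly convex. It also makes $\varphi_k$ strictly convex on segments along which $\gamma_k$ varies. On any other segment, Lemma 3(c) applies for large $N$. Hence $\mathcal L_\varphi$ is strictly convex on $\mathcal X$.

Difference quotients of convex functions are monotone, so $\varphi_y^\infty$ is the sum of the recession functions of its terms. All of these are nonnegative. Put $a_J=0$ and suppose that $a_y<\max_{k\in[J]}a_k$. If $y=J$ or $a_y<0$, the matching loss gives $\varphi_y^\infty(a)>0$. Otherwise Lemma 3(b) does. Under overlap, $\mathcal L_\varphi^\infty$ is therefore positive on $\mathcal X\setminus\{0\}$, and a unique minimizer exists.

Under separation, $\mathcal L_\varphi$ is nonincreasing in a nonzero direction by Proposition 1. By strict convexity it decreases strictly in that direction, so it has no minimizer. ∎

Table 1 collects the conclusions for common links.

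**Table 1.** Convex estimation with $J\ge3$ categories. The last column gives the exact condition on the data under which some convex estimator exists.

| Link | $\Delta$ | $\operatorname{eff}_J$ | Existence |
|---|---|---|---|
| Logit | $0$ | $1$ | overlap |
| Log-log | $1/2$ | $\sim8/J$ | overlap |
| Probit | $\infty$ | $0$ | overlap |
| Complementary log-log | $\infty$ | $0$ | overlap |
| Cauchit, Student $t$ | $\infty$ | $0$ | no reference separation |

## 6 Numerical illustration

The bounds of Theorem 1 are close for moderate $J$. For the log-log link, $\operatorname{eff}_{10}$ lies between $72/121\approx0.595$ and $0.640$, and $\operatorname{eff}_{20}$ lies between $152/441\approx0.345$ and $0.360$. The lower values are guaranteed by the explicit loss $\ell^{(J-1)/2}$.

For existence, take $J=3$ and $\gamma_k=\alpha_k+\theta_k\xi$. Suppose that exactly categories 1 and 2 are observed at each of $\xi=1,2$, and exactly categories 2 and 3 at each of $\xi=3,4$. A parameter direction gives two affine functions $a_1(\xi)$ and $a_2(\xi)$.

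A separating direction must have $a_2=0$ at $\xi=3,4$ and $a_1=a_2$ at $\xi=1,2$. Both functions then vanish, so the data overlap. An escape direction must also have $a_2\equiv0$, and the observations at $\xi=1,2$ then force $a_1\equiv0$. The Cauchit maximum likelihood estimator is therefore finite, by Theorem 1(c) of Sablica et al. (2026b).

However, $a_1=5/2-\xi$ and $a_2=0$ satisfy Definition 3. No convex Cauchit estimator exists on these data, while Theorem 3 provides a unique convex estimator for probit and complementary log-log.

## 7 Discussion

The tradeoff between convexity and tail behaviour in reference-ratio regression holds for all convex Fisher-consistent losses. Such a loss can guarantee positive efficiency only if the odds are exponential up to a bounded additive error. For log-concave densities this condition is also sufficient. Probit and complementary log-log fail it, but they keep the classical existence theory under a suitable loss. Regularly varying links lose both properties, so their robustness to separation is unavailable to any convex estimator.

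These statements concern minimizers of a sum of convex losses of the linear predictors. They do not rule out one-step corrections, other multistage procedures, or estimating equations that are not gradients, and a penalty can always enforce existence. Theorem 1 is a worst-case statement, so a convex loss may still perform well when the reference category is common at every design point. The loss in Theorem 3 is a series, and we have not found a closed form. Rapidly varying links with subexponential odds are covered by Theorem 1(a) when they have a continuous positive density, but their existence theory remains open.

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Lemma 1

(a) Put $P_\gamma(\eta)=\sum_yx_y(\gamma)\varphi_y(\eta)$. Properness at $\gamma$ and at $\eta$ gives
$$
0\le P_\gamma(\eta)-P_\gamma(\gamma)\le\sum_y\{x_y(\gamma)-x_y(\eta)\}\{\varphi_y(\eta)-\varphi_y(\gamma)\}.
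$$
The right side is $o(\|\eta-\gamma\|)$, because $\tau$ is continuous and convex functions are locally Lipschitz. The subdifferential of $P_\gamma$ at $\gamma$ is therefore $\{0\}$. It equals $\sum_yx_y\partial\varphi_y(\gamma)$, so each $\partial\varphi_y(\gamma)$ is a singleton and (1) holds. A differentiable convex function is continuously differentiable.

Next, $H(x)=\min_\eta\{\varphi_J(\eta)+\sum_kx_k\varphi_k(\eta)\}$ is concave and has the continuous supergradient $(\varphi_k[x])_{k\le m}$. Hence $H$ is differentiable with this gradient. This is the representation of Savage (1971).

(b) Fix $l\le m$ and write $\partial_l=\partial/\partial\gamma_l$. As $\gamma_l\to-\infty$, the derivative $\partial_l\varphi_y$ decreases to $c_y=-\varphi_y^\infty(-e_l)\in[-\infty,\infty)$. This limit does not depend on the other coordinates. By (1),
$$
\sum_{y\ne l}x_y\,\partial_l\varphi_y=-x_l\,\partial_l\varphi_l .
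$$
Since $x_l\to0$ and $\partial_l\varphi_l$ is bounded above, the right side has a nonnegative lower limit. Thus $\sum_{y\ne l}x_yc_y\ge0$, and these $c_y$ are finite. Here $x_J=1$, while the other odds are arbitrary positive numbers. Letting them all tend to zero, or one of them to infinity, gives $c_y\ge0$ for every $y\ne l$. Hence $\partial_l\varphi_y\ge0$.

(c) By (a), the derivative of $H(tx)/t$ with respect to $t$ is $-\varphi_J[tx]/t^2$. For $t\ge1$ it follows that
$$
H(tx)/t-H(x)=-\int_1^t\varphi_J[vx]\,v^{-2}\,dv .
$$
The right side is nonincreasing in $x_k$ by (b). The derivative of the left side with respect to $x_k$ is $\varphi_k[tx]-\varphi_k[x]$, which is therefore nonpositive. ∎

### S1.2 Proof of Lemma 2

The components of the score $\nabla\log h_y$ span all mean-zero functions of $y$. By (1), $\nabla\varphi_y=-A\nabla\log h_y$ for some matrix $A=A(\gamma)$. Hence $S=AI$ and $V=AIA^{\mathsf T}=SI^{-1}S$.

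Suppose first that $0<\kappa_-\le\kappa_+<\infty$. Given a design and a parameter, stack the matrices $w_i^{1/2}I_i^{1/2}Z_i$ into $X$, where $I_i=I(Z_i\beta)$. Let $K$ be block diagonal with blocks $I_i^{-1/2}S_iI_i^{-1/2}$. Then
$$
\bar I=X^{\mathsf T}X,\qquad\bar S=X^{\mathsf T}KX,\qquad\bar V=X^{\mathsf T}K^2X .
$$
After a linear reparametrization, $\bar I$ is the identity. The spectrum of $K$ lies in $[\kappa_-,\kappa_+]$, so
$$
\bar V\preceq(\kappa_-+\kappa_+)\bar S-\kappa_-\kappa_+\mathrm{Id}\preceq\frac{(\kappa_-+\kappa_+)^2}{4\kappa_-\kappa_+}\bar S^2 .
$$
This proves $\operatorname{eff}(\varphi,M)\ge\mathcal E(\kappa_+/\kappa_-)$.

For the upper bound, suppose that $S(\gamma)$ is singular for some $\gamma\in B_M$. Then $\kappa_-=0$, and the design $Z=\mathrm{Id}$ gives efficiency zero. Otherwise, take $\gamma^1,\gamma^2\in B_M$ and vectors $z^i$ with
$$
S(\gamma^i)z^i=\kappa_iI(\gamma^i)z^i,\qquad(z^i)^{\mathsf T}I(\gamma^i)z^i=1 .
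$$
Then $\kappa_i>0$ and $(z^i)^{\mathsf T}V(\gamma^i)z^i=\kappa_i^2$. Let $\beta=(\alpha,\theta)$ have true value $(1,0)$. Give the predictors $\alpha\gamma^i+\theta z^i$ weights $1/\kappa_i$, and give the predictor $\alpha e_1$ weight $T$. Normalizing the weights does not change the efficiency.

As $T\to\infty$, the $\theta\theta$ entry of $\bar I^{-1}$ tends to $(1/\kappa_1+1/\kappa_2)^{-1}$. The $\theta$ row of $\bar S^{-1}$ is $(O(1/T),\,1/2+o(1))$, and the only unbounded entry of $\bar V$ is $\bar V_{\alpha\alpha}=O(T)$. The sandwich variance of $\theta$ thus tends to $(\kappa_1+\kappa_2)/4$. Consequently
$$
\operatorname{eff}(\varphi,M)\le\frac{4\kappa_1\kappa_2}{(\kappa_1+\kappa_2)^2}.
$$
Letting $\kappa_1\to\kappa_-$ and $\kappa_2\to\kappa_+$ completes the proof, including the cases $\kappa_-=0$ and $\kappa_+=\infty$. ∎

### S1.3 Proof of Lemma 3

We write down a solution of (1) that couples the two categories, bound its failure to be convex, and repair it with a split loss. Constants $c$ may depend on $F$ and $N$.

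*Preliminary bounds.* Put $L=\tau''/\tau'=(\log f)'+2\mu$, where $\mu$ is the hazard. Since $\mu'\ge0$, we have $L\ge\mu>0$. Also, $(\log f)'$ is nonincreasing and is positive near $-\infty$. Thus $\inf L>0$, so $\tau'$ is increasing and $\tau'\le c\tau''$.

By (8), $r$ is bounded. The derivative $r'=1-rL$ is less than one. It converges at $+\infty$ by (10), and its limit must be zero. Finally, $r=F/\mu$ gives
$$
r(s)\le1/\mu(t)=r(t)\{1+1/\tau(t)\}\qquad(s\ge t).\tag{S1}
$$

*A coupled solution.* Let $\zeta$ be smooth with values in $[0,1]$, equal to zero on $(-\infty,N]$ and to one on $[N+1,\infty)$. Define $W>0$ by $W'/W=-\zeta L$, normalized so that $W=1/\tau'$ on $[N+1,\infty)$. Then $W$ is $C^2$ and constant below $N$, and $\tau'W$ is nondecreasing. The function $R=\tau W$ equals $r$ above $N+1$, and $R$ and $R'$ are bounded. Put
$$
A(s,t)=\int_{-\infty}^t\tau'(v)W(s\vee v)\,dv,\qquad
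B(s,t)=-\tau(s\wedge t)R(s\vee t)-\int_{-\infty}^{s\wedge t}\tau^2W' .
$$
Then $\partial_sA=\tau(s\wedge t)W'(s)$ and $\partial_tA=\tau'(t)W(s\vee t)$. For $t\le s$,
$$
\partial_sB=-\tau(t)R'(s),\qquad\partial_tB=-\tau'(t)R(s)-\tau(t)^2W'(t).
$$
These last two expressions agree at $s=t$. By symmetry $B$ is $C^1$, as is $A$. Substitution shows that $\{A(s,t),A(t,s),B(s,t)\}$ satisfies (1).

*The Hessian of $A$.* We find a continuous $d\ge0$ such that adding $d(s)$ to $\partial_s^2A$ makes the Hessian positive semidefinite off the diagonal $s=t$.

For $t>s$, the Hessian is diagonal with entries $(\tau W')'(s)$ and $(\tau'W)'(t)\ge0$. It suffices that $d\ge-(\tau W')'$. For $t<s$, we have $\partial_t^2A=\tau''(t)W(s)>0$, and the Schur complement requires
$$
d(s)\ge\frac{\tau'(t)^2W'(s)^2}{\tau''(t)W(s)}-\tau(t)W''(s).\tag{S2}
$$
Both lower bounds vanish for $s\le N$. They are bounded for $N\le s\le N+1$, because $\tau'^2/\tau''\le c\tau'$.

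For $s\ge N+1$ we have $(\tau W')'=r''$. Put $\alpha=\tau'^2/(\tau\tau'')=1/(1-r')$. Using $L=(1-r')/r$, the right side of (S2) becomes
$$
\{1-r'(s)\}^2\frac{\tau'(s)}{\tau(s)^2}\,\tau(t)\{\alpha(t)-\alpha(s)\}-\frac{\tau(t)}{\tau(s)}r''(s).
$$
For $t\le N+1$, we have $\tau(t)\alpha(t)\le c$. On $[N+1,\infty)$, the function $\alpha$ is bounded and $\alpha'=\alpha^2r''$. Thus, for $N+1\le t\le s$,
$$
\tau(t)|\alpha(t)-\alpha(s)|\le c\,T(s),\qquad T(s)=\int_N^s\tau|r''| .
$$
We may therefore take
$$
d=c\{(1+T)\tau'/\tau^2+|r''|\}\quad\text{on }[N,\infty),
$$
extended to a nonnegative continuous function that vanishes below $N-1$. Fubini's theorem gives $\int_N^\infty T\tau'/\tau^2=\int_N^\infty|r''|$, so $d$ is integrable. Dominated convergence gives $T/\tau\to0$, so $rd\to0$ at $+\infty$.

*The Hessian of $B$.* By symmetry it suffices to treat $t<s$, where
$$
\partial_s^2B=-\tau(t)R''(s),\qquad\partial_s\partial_tB=-\tau'(t)R'(s),\qquad-\partial_t^2B=\tau''(t)R(s)+(\tau^2W')'(t).
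$$
The Hessian becomes diagonally dominant with nonnegative diagonal if we add
$$
\tau'(s)\{r(s)|R''(s)|+|R'(s)|\}\qquad\text{and}\qquad\tau'(t)\sup_{v\ge t}|R'(v)|+(-\partial_t^2B)_+
$$
to its first and second diagonal entries. For $t\ge N+1$, inequality (S1) gives
$$
-\partial_t^2B=\tau''(t)\{r(s)-r(t)\}+\tau(t)r''(t)\le\tau'(t)\Big\{\frac{1-r'(t)}{\tau(t)}+r(t)|r''(t)|\Big\}.
$$
For $t\le N+1$ we have $-\partial_t^2B\le c\tau'(t)\{1+L(t)\}$. Likewise $r|R''|+|R'|\le c(1+L)$ below $N+1$. On that half-line, $L\le(\log f)'+c$.

It therefore suffices to add $\tau'(s)\varepsilon_0(s)$ and $\tau'(t)\varepsilon_0(t)$, where $\varepsilon_0\ge0$ is continuous, tends to zero at $+\infty$, and is at most $c[1+\{(\log f)'\}_+]$.

*The repair.* Put $\varepsilon(s)=\sup_{v\ge s}(\varepsilon_0+rd)(v)$. This function is continuous and nonincreasing, and tends to zero at $+\infty$. Since $(\log f)'$ is nonincreasing, $\varepsilon\le c[1+\{(\log f)'\}_+]$. As $\tau'\le4f$ on $(-\infty,0]$ and $(f')_+$ is integrable, $\tau'\varepsilon$ is integrable at $-\infty$. Define
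$$
q(s)=\int_s^\infty d+\frac1{\tau(s)}\int_{-\infty}^s\tau'\varepsilon .
$$
The second term is a running average of a nonincreasing function, so it is nonincreasing. Hence
$$
-q'\ge d,\qquad(\tau q)'\ge\tau'\varepsilon-\tau d\ge\tau'\varepsilon_0 .
$$
Moreover, $q\to0$ at $+\infty$ and $\tau q\to0$ at $-\infty$. With $\psi'=-q$ and $\chi'=\tau q$, put
$$
A_N(s,t)=A(s,t)+\psi(s),\qquad B_N(s,t)=B(s,t)+\chi(s)+\chi(t).
$$
Both functions are $C^1$, with positive semidefinite Hessians off the diagonal. They are thus convex on every line other than the diagonal, and on the diagonal by continuity. Equation (1) is preserved, which proves (a).

For (b), note that $A\ge0$ and that $\psi$ is nonincreasing with slope tending to zero. Hence $A_N^\infty\ge0$. If $b>a\ge0$, then $A(ua,ub)\ge ub-\max(ua,N+1)$ for large $u$, so $A_N^\infty(a,b)\ge b-a$. On the negative quadrant $B$ is bounded, and $\chi'\to0$ at $-\infty$, so $B_N^\infty$ vanishes there. By Lemma 1(b), $B_N$ is nondecreasing in each argument. Thus $B_N^\infty(a,b)\ge B_N^\infty(a\wedge0,b\wedge0)=0$.

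Finally, for $t\le N$ we have $\partial_tA_N=\tau'(t)W(s\vee t)=\tau'(t)W(s)$, which is strictly increasing in $t$. This proves (c). ∎
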